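\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[subsection]

\newcommand{\bE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Norm}{\mathrm{N}}
\newcommand{\indist}{\xrightarrow{d}}
\newcommand{\inprob}{\xrightarrow{p}}
\newcommand{\rec}{\hat\theta^{\mathrm{rec}}}
\newcommand{\GL}{\mathbb{G}_{\mathcal L}}
\newcommand{\GU}{\mathbb{G}_{\mathcal U}}

\begin{document}

\title{A Coin-Flip Proof of the Rectifier Theorem \\ for Generalized Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When outcomes are recorded for only part of a sample, an asymptotically linear estimator can be improved by adding a ``rectifier'' computed from the covariates. \citet{zou2026} found the limiting distribution of the rectified estimator, the best weight for the rectifier, and the best rectifier. We give a shorter proof of all three statements, under the same assumptions. The labeled and unlabeled samples enter the rectifier with coefficients that are, up to sign, the mean and the standard deviation of a single Bernoulli variable. The asymptotic variance is therefore the mean squared error of a regression whose predictor is switched on or off by a coin flip. The variance formula can be read off from this, and both optimality statements are cases of one Pythagorean identity.
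\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X,Y)$ be a covariate and an outcome with joint law $\mathbb P^*$, and let $\theta_0:=\theta(\mathbb P^*)$ be a real-valued target. We observe $n$ labeled draws of $(X,Y)$ and, independently, $N$ unlabeled draws of $X$. Two typical situations are the following.

\begin{list}{}{}
\item{\bf Example 1:} Satellite images ($X$) exist for every field in a region, but the harvest ($Y$) is weighed on only a few. The target is the mean harvest.
\item{\bf Example 2:} An examination board holds many essays ($X$), of which a random subset receives an expert score ($Y$). The target is the median score.
\end{list}

In either case, one can compute a summary of $X$ twice, on the labeled units and on all units, and use the difference to correct the labeled-data estimator. This idea underlies double sampling \citep{cochran1977,chen2000}, augmented inverse probability weighting \citep{robins1994}, semi-supervised estimation \citep{zhang2019,xu2025}, and prediction-powered inference \citep[PPI;][]{angelopoulos2023a,angelopoulos2023b}.

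\citet[Theorem 2.1]{zou2026} analyze this correction for an arbitrary regular asymptotically linear estimator (ALE). We call their result the \emph{rectifier theorem}. After linearizing the estimator, their proof carries out three separate computations:
\begin{enumerate}
\item \emph{The variance.} The contributions of the two samples are expanded and recombined as rational functions of $\lim n/N$.
\item \emph{The best weight.} A quadratic is minimized, and the minimizer is substituted back.
\item \emph{The best rectifier.} The resulting ratio is maximized, using a residual decomposition and the Cauchy--Schwarz inequality.
\end{enumerate}
A shorter route to the last two is known: one can rearrange the two-sample variance until it becomes a least squares criterion. \citet{vanderlaan2026} use such a criterion for the mean, and \citet{xu2025} give related identities for general targets.

This paper contributes the following:
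\begin{itemize}
\item We show that the two-sample variance is already a mean squared error, with no rearrangement, once an auxiliary coin flip is introduced.
\item We deduce the whole rectifier theorem from this. There are no rational functions to recombine and no ratio to maximize, and the two optimizations become one orthogonal projection.
\end{itemize}

Section~\ref{sec:method} states the theorem, introduces the coin, and compares the argument with earlier ones. Section~\ref{sec:discussion} assesses what has been simplified. The complete proof is in Appendix~\ref{app:proofs}.

\section{The rectified estimator as a regression}\label{sec:method}

\subsection{The rectifier theorem}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be i.i.d.\ from $\mathbb P^*$, and let $X_{n+1},\ldots,X_{n+N}$ be an independent i.i.d.\ sample from the marginal law of $X$. All limits are taken as $n,N\to\infty$. We are given an ALE $\hat\theta_n$ computed from the labeled data,
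\begin{equation}\label{eq:theta}
\hat\theta_n-\theta_0=\frac1n\sum_{i=1}^n\phi(X_i,Y_i)+o_p(n^{-1/2}),
\end{equation}
and two ALEs of a feature $\delta_0$ of the law of $X$,
\begin{equation}\label{eq:delta}
\hat\delta_m-\delta_0=\frac1m\sum_{i=1}^m\psi(X_i)+o_p(n^{-1/2}),\qquad m\in\{n,\,n+N\}.
\end{equation}
As usual, the influence functions $\phi=\phi(X,Y)$ and $\psi=\psi(X)$ have mean zero and finite variance. Regularity of the estimators will not be needed. For a weight $\hat\omega$, which may depend on all of the data, the rectified estimator is
\[
\rec:=\hat\theta_n+\hat\omega\,(\hat\delta_{n+N}-\hat\delta_n).
\]
To include the degenerate cases, we read $1/(1+\infty)$ as $0$, and we read a ratio with $\bE[\psi^2]$ in its denominator as $0$ when $\bE[\psi^2]=0$.

\begin{theorem}[The rectifier theorem of Zou, Witten and Williamson]\label{thm:main}
Let $\hat\omega\inprob\omega\in\mathbb R$ and $n/N\to\lambda\in[0,\infty]$.
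\begin{enumerate}[(i)]
\item We have $\sqrt n\,(\rec-\theta_0)\indist\Norm\big(0,\sigma^2(\omega,\psi)\big)$, where
\begin{equation}\label{eq:var}
\sigma^2(\omega,\psi):=\bE[\phi^2]-\frac{2\omega}{1+\lambda}\bE[\phi\psi]+\frac{\omega^2}{1+\lambda}\bE[\psi^2].
\end{equation}
\item For fixed $\psi$, the weight $\omega^*(\psi):=\bE[\phi\psi]/\bE[\psi^2]$ minimizes $\sigma^2(\omega,\psi)$, and
\[
\sigma^2(\omega^*(\psi),\psi)=\bE[\phi^2]-\frac{(\bE[\phi\psi])^2}{(1+\lambda)\bE[\psi^2]}\le\bE[\phi^2].
\]
The upper bound is the asymptotic variance of $\hat\theta_n$.
\item Among all mean-zero, square-integrable functions $\psi$ of $X$, the choice $\psi^*:=\bE[\phi\mid X]$ minimizes $\sigma^2(\omega^*(\psi),\psi)$, and the minimum equals
\[
\bE[\phi^2]-\frac{1}{1+\lambda}\Var\big(\bE[\phi\mid X]\big).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:thm} derives Theorem~\ref{thm:main} from the representation that we describe next.

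\subsection{A regression with a coin flip}\label{sec:coin}

Write $q:=1/(1+\lambda)$ for the limiting fraction of unlabeled observations. In the limit, the rectifier gives coefficient $-q$ to the normalized sum of $\psi$ over the labeled sample, and coefficient $\sqrt{q(1-q)}$ to the normalized sum over the unlabeled sample. Since $q$ and $\sqrt{q(1-q)}$ are the mean and standard deviation of a coin flip, we introduce
\[
B\sim\mathrm{Bernoulli}(q),\qquad B\text{ independent of }(X,Y).
\]
The coin is used only in the analysis; the estimator is not randomized.

\begin{proposition}[The asymptotic variance is a mean squared error]\label{prop:coin}
Under the assumptions of Theorem~\ref{thm:main},
\[
\sqrt n\,(\rec-\theta_0)\indist\Norm\Big(0,\;\bE\big[(\phi-\omega B\psi)^2\big]\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:coin}. The proposition turns Theorem~\ref{thm:main} into a statement about predicting $\phi$ when $X$ is revealed with probability $q$, and the prediction is $0$ otherwise. Part (i) is the mean squared error of the predictor $\omega B\psi$. Part (ii) is simple linear regression of $\phi$ on $B\psi$. Part (iii) says that, whenever $X$ is revealed, the best prediction is the conditional mean.

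\begin{list}{}{}
\item{\bf Example 1, continued:} Let $\hat\theta_n$ be the labeled mean of $Y$, and let $\hat\delta_m$ be the mean of $m$ predicted harvests $f(X_i)$. Suppose that $Y$ and $f(X)$ have correlation $r$. Then $\phi$ and $B\psi$ have squared correlation $qr^2$ when $q>0$, so the best weight leaves the residual variance $(1-qr^2)\Var(Y)$.
\end{list}

\begin{remark}
The proof also gives the cases of equality. By \eqref{eq:pyth} below, $\sigma^2(\omega,\psi)$ exceeds the minimum in (iii) by exactly $q\,\bE[(\omega\psi-\psi^*)^2]$. For finite $\lambda$, that minimum is therefore attained if and only if $\omega\psi=\psi^*$ almost surely. This expression for the excess appears in \citet[Proposition 1]{vanderlaan2026} for the mean, and in \citet[Theorem 3.5]{xu2025} when the law of $X$ is known.
\end{remark}

\subsection{Connections to earlier arguments}\label{sec:connections}

The asymptotic variance occurs in the literature in three forms. They are three ways of evaluating the expectation in Proposition~\ref{prop:coin}:
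\begin{align}
\bE[(\phi-\omega B\psi)^2]
&=\bE[(\phi-q\omega\psi)^2]+q(1-q)\omega^2\bE[\psi^2]
&&\text{(condition on $X,Y$)}\label{eq:form1}\\
&=\bE[\phi^2]-2q\omega\bE[\phi\psi]+q\omega^2\bE[\psi^2]
&&\text{(use $B^2=B$)}\label{eq:form2}\\
&=(1-q)\bE[\phi^2]+q\,\bE[(\phi-\omega\psi)^2]
&&\text{(condition on $B$).}\label{eq:form3}
\end{align}
Form \eqref{eq:form1} is what the central limit theorem delivers; compare \citet[equation (25)]{xu2025}. Form \eqref{eq:form2} is the one stated by \citet{zou2026}. Form \eqref{eq:form3} is the classical double sampling formula \citep[Chapter 12]{cochran1977}, and versions of it appear in \citet{zhang2019} and \citet[Theorem 3.1]{lee2026}. \citet[Section 3.1]{vanderlaan2026} use \eqref{eq:form3} to conclude that least squares minimizes the asymptotic variance in mean estimation. Theirs is the closest argument to ours. Optimizing an augmentation term by projection goes back at least to \citet{robins1994}.

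The identity \eqref{eq:form1} is also known in another context: it is the calculation showing that dropout in linear regression acts as a ridge penalty \citep[Section 9.1]{srivastava2014}. We read it from right to left, with the noise of the unlabeled sample in the role of the penalty. We are not aware of an earlier use of it for this purpose.

Finally, the missing data formulation has its own Bernoulli variable, the labeling indicator $C$ with mean $\pi=1-q$. It leads to the influence function $(C/\pi)\phi+(1-C/\pi)\omega\psi$ \citep{robins1994,zou2026}. Although $B$ has the same law as $1-C$, it is used differently. The missing data formulation makes the number of labels random and divides by $\pi$, which excludes $\lambda=0$. Proposition~\ref{prop:coin} keeps the sample sizes fixed and has no inverse weights.

\section{Discussion}\label{sec:discussion}

We have reduced the rectifier theorem to one limit statement and one projection. The theorem is due to \citet{zou2026}, and our limit step uses the same standard split into labeled and unlabeled sums as theirs. A central limit theorem cannot be avoided, since part (i) contains the classical one as the case $\hat\omega=0$.

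The simplification lies in what follows that split. Relative to the original proof, the three computations listed in Section~\ref{sec:intro} are replaced by the first two moments of a coin and the Pythagorean theorem. Relative to the shortest proof that we can assemble from the identities in Section~\ref{sec:connections}, the gain is more modest. That proof must rearrange \eqref{eq:form1} into \eqref{eq:form2} to obtain (i), and into \eqref{eq:form3} to expose a least squares problem. Ours needs neither rearrangement, because it identifies the variance as a squared distance from the start.

As in the original theorem, optimality here is within the class of rectified estimators. For a lower bound over a wider class of estimators, see \citet[Theorem 4.1]{xu2025}.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et al.(2023a)]{angelopoulos2023a}
Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023a). Prediction-powered inference. \emph{Science} 382, 669--674.

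\bibitem[Angelopoulos et al.(2023b)]{angelopoulos2023b}
Angelopoulos, A. N., Duchi, J. C. and Zrnic, T. (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

\bibitem[Chen and Chen(2000)]{chen2000}
Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. \emph{Journal of the Royal Statistical Society, Series B} 62, 449--460.

\bibitem[Cochran(1977)]{cochran1977}
Cochran, W. G. (1977). \emph{Sampling Techniques}, 3rd edition. Wiley.

\bibitem[Lee and Kim(2026)]{lee2026}
Lee, S. Y. and Kim, J. K. (2026). Statistical optimality of prediction-powered inference. arXiv:2606.08730.

\bibitem[Robins et al.(1994)]{robins1994}
Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

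\bibitem[Srivastava et al.(2014)]{srivastava2014}
Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I. and Salakhutdinov, R. (2014). Dropout: A simple way to prevent neural networks from overfitting. \emph{Journal of Machine Learning Research} 15, 1929--1958.

\bibitem[van der Laan and van der Laan(2026)]{vanderlaan2026}
van der Laan, L. and van der Laan, M. (2026). ``Calibeating'' prediction-powered inference. arXiv:2604.21260.

\bibitem[van der Vaart(1998)]{vandervaart1998}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Xu et al.(2025)]{xu2025}
Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

\bibitem[Zhang et al.(2019)]{zhang2019}
Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: General theory and estimation of means. \emph{Annals of Statistics} 47, 2538--2566.

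\bibitem[Zou et al.(2026)]{zou2026}
Zou, R., Witten, D. and Williamson, B. (2026). Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332.

\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs of main results}\label{app:proofs}

We use three textbook facts \citep[Chapter 2]{vandervaart1998}. First, if $W_1,W_2,\ldots$ are i.i.d.\ with mean zero and variance $v<\infty$, then $m^{-1/2}\sum_{i\le m}W_i\indist\Norm(0,v)$, where $\Norm(0,0)$ is the point mass at zero. Second, if two independent sequences converge in distribution to $\Norm(0,v_1)$ and $\Norm(0,v_2)$, then their sum converges to $\Norm(0,v_1+v_2)$. Third, $o_p(1)O_p(1)=o_p(1)$, and adding an $o_p(1)$ term does not change a limit in distribution. Throughout, $\|W\|^2:=\bE[W^2]$.

\subsection{Proof of Proposition~\ref{prop:coin}}\label{app:coin}

\begin{proof}
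Put $q_n:=N/(n+N)$, so that $q_n\to q$, and write
\[
\GL h:=\frac1{\sqrt n}\sum_{i=1}^{n}h(X_i,Y_i),\qquad
\GU h:=\frac1{\sqrt N}\sum_{i=n+1}^{n+N}h(X_i).
\]
Since $\sum_{i=1}^{n+N}\psi(X_i)=\sqrt n\,\GL\psi+\sqrt N\,\GU\psi$, the expansions \eqref{eq:delta} give
\[
\sqrt n\,(\hat\delta_{n+N}-\hat\delta_n)=-q_n\,\GL\psi+\sqrt{q_n(1-q_n)}\;\GU\psi+o_p(1).
\]
Multiply by $\hat\omega$ and add $\sqrt n$ times \eqref{eq:theta}. Both $\GL\psi$ and $\GU\psi$ are $O_p(1)$, so we may replace $\hat\omega$ and $q_n$ by their limits:
\[
\sqrt n\,(\rec-\theta_0)=\GL(\phi-q\omega\psi)+\sqrt{q(1-q)}\;\GU(\omega\psi)+o_p(1).
\]
The two sums are independent, so the limit is normal with mean zero and variance
\[
\bE\big[(\phi-q\omega\psi)^2+q(1-q)(\omega\psi)^2\big].
\]
The two terms inside the expectation are the squared mean and the variance of $\phi-\omega B\psi$, conditionally on $(X,Y)$. The expectation therefore equals $\|\phi-\omega B\psi\|^2$.
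\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
The coin is independent of $(X,Y)$ and satisfies $B^2=B$ and $\bE[B]=1/(1+\lambda)$. Expanding the square thus shows that $\|\phi-\omega B\psi\|^2$ equals \eqref{eq:var}, term by term. Part (i) now follows from Proposition~\ref{prop:coin}.

Let $H$ be a linear space of square-integrable functions of $X$, and suppose that $u\in H$ satisfies $\bE[(\phi-u)h]=0$ for all $h\in H$. The coin preserves this orthogonality:
\[
\bE[(\phi-Bu)\,Bh]=q\,\bE[(\phi-u)h]=0,\qquad h\in H.
\]
By the Pythagorean theorem, $\|\phi-Bh\|^2=\|\phi-Bu\|^2+q\|h-u\|^2$ for all $h\in H$. Subtracting the case $h=0$, we obtain
\begin{equation}\label{eq:pyth}
\|\phi-Bh\|^2=\|\phi\|^2-q\|u\|^2+q\|h-u\|^2,\qquad h\in H.
\end{equation}
Hence the minimum of $\|\phi-Bh\|^2$ over $H$ is $\|\phi\|^2-q\|u\|^2\le\|\phi\|^2$, and it is attained at $h=u$.

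For (ii), let $H$ consist of the multiples of $\psi$, and take $u=\omega^*(\psi)\psi$. The orthogonality holds by the definition of $\omega^*(\psi)$, and $\|u\|^2=(\bE[\phi\psi])^2/\bE[\psi^2]$. By (i) with $\hat\omega=0$, the asymptotic variance of $\hat\theta_n$ is $\|\phi\|^2$.

For (iii), let $H$ consist of all mean-zero, square-integrable functions of $X$, and take $u=\psi^*\in H$. The orthogonality is the defining property of conditional expectation, and $\|u\|^2=\Var(\bE[\phi\mid X])$. Every product $\omega\psi$ lies in $H$, so $\sigma^2(\omega,\psi)\ge\|\phi\|^2-q\|\psi^*\|^2$ for every pair $(\omega,\psi)$. The pair $(1,\psi^*)$ attains this bound, and hence, by (ii), so does $(\omega^*(\psi^*),\psi^*)$.
\end{proof}

\end{document}
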